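\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\y}{\mathbf y}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\avg}{avg}

\title{Finding a Multiple Follower Stackelberg Equilibrium on a Sparse Network:\\
How Many Followers Must the Leader Consult?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a leader who minimizes a population-average cost while $k$ followers with unconstrained actions play a smooth strongly monotone game on a network of in- and out-degree at most $d$. We show that the number of gradient queries needed to find an \emph{$\epsilon$-stationary Stackelberg equilibrium} does not have to grow with $k$. Let $q<1$ be the contraction factor of the followers' gradient play, and put
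\[
\theta=\frac{\ln d}{2\ln(1/q)},\qquad \gamma=\max\{2,\;2\theta,\;\theta^2\}.
\]
Under per-follower smoothness and boundedness assumptions, a randomized \emph{fully first-order} method estimates the leader's gradient within $\epsilon$ from $\tO(\epsilon^{-\gamma})$ queries, independently of $k$ and of all dimensions. The same number of queries finds an $\epsilon$-stationary equilibrium when the leader's decision is a scalar. In higher dimension an additional factor $\epsilon^{-\max\{2,(\theta+1)/2\}}$ suffices. Conversely, if the dimension of the followers' actions is unrestricted, every algorithm for either task must consult $\Omega(\min\{k,\epsilon^{-\gamma}\})$ followers, even if each of them discloses its whole cost function. Thus $\gamma$, with its transitions at $\theta=1$ and $\theta=2$, is the exact exponent for gradient estimation and for a scalar leader. For games of condition number $\kappa\ge2$, the optimal $k$-independent exponent is $\Theta(\kappa^2\log^2 d)$ in every leader dimension.
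\end{abstract}

\section{Introduction}
A regulator who sets a tax, or a platform that sets a price, is judged by the equilibrium into which a large population then settles. This is a Stackelberg game with one leader and $k$ followers. In many such games each follower interacts directly with only a few others, and the leader cares about an average over the population \cite{KLS,PO19,GGG}.

Niu, Wang and Ziani \cite{NWZ} proposed to compute stationary points of multiple follower games from gradients alone. They stated a bound of $O(k^2\epsilon^{-6-\alpha})$ gradient evaluations, and asked for lower bounds and for a better dependence on $k$. Ho, Niu, Vitercik and Wang \cite{HNVW} observe that the update of \cite{NWZ} applies only when the Jacobian of the followers' game is block diagonal. They obtain $\tO(k^2\epsilon^{-2})$ evaluations for general strongly monotone games, and a bound linear in $k$ for symmetric Jacobians. Each iteration of these methods queries every follower.

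We ask whether the leader needs to hear from everyone. If the followers did not interact, a poll of about $\epsilon^{-2}$ of them would reveal the leader's gradient. With interactions, a small and hard-to-predict group of followers can carry much of that gradient, even when all degrees are bounded and the game is well conditioned. We show that a poll of size independent of $k$ is still enough, and we determine how large it must be.

\subsection{Our Contributions}
All results concern bounded-degree networks, population-average leader costs, unconstrained actions and exact gradients. The precise conditions are Assumptions \ref{ass:net}--\ref{ass:lip}. With $d$ the degree and $q$ the contraction factor, define
\begin{equation}\label{eq:exponents}
\theta=\frac{\ln d}{2\ln(1/q)},\qquad
\gamma=\begin{cases}2,&\theta\le1,\\ 2\theta,&1\le\theta\le2,\\ \theta^2,&\theta\ge2,\end{cases}
\qquad \nu=\max\Big\{2,\frac{\theta+1}{2}\Big\}.
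\end{equation}

\begin{itemize}[leftmargin=*]
\item First, we give a fully first-order method whose query complexity is independent of $k$ and of all dimensions (Theorem \ref{thm:upper}). It estimates the leader's gradient with $\tO(\epsilon^{-\gamma})$ queries. It finds an $\epsilon$-stationary equilibrium with $\tO(\epsilon^{-\gamma})$ queries for a scalar leader, and with $\tO(\epsilon^{-\gamma-\nu})$ queries in general.
\item Second, for every $d\ge2$ and $q\in(0,1)$, we prove that any randomized algorithm for either task must consult $\Omega(\min\{k,\epsilon^{-\gamma}\})$ followers (Theorem \ref{thm:lower}). Hessians, function values and unlimited computation do not help. The hard games have asymmetric interactions and actions of dimension polynomial in $1/\epsilon$.
\item Third, we express these bounds through the condition number $\kappa\ge2$ of the followers' game. In every leader dimension, the best $k$-independent complexity is $\epsilon^{-\Theta(\kappa^2\log^2d)}$ (Corollary \ref{cor:kappa}). On networks of polynomial growth, such as grids, $\tO(\epsilon^{-4})$ queries suffice for each fixed $\kappa$ (Corollary \ref{cor:grid}).
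\end{itemize}
For a leader with two or more coordinates, we locate the exponent of the equilibrium problem in $[\gamma,\gamma+\nu]$. This determines its leading term $\theta^2$, but not its exact value.

\subsection{Related Work}
We discuss (i) monotone games on networks, (ii) Stackelberg games and bilevel optimization, and (iii) sublinear algorithms.

\paragraph{Smooth Monotone Games}
Games with sparse dependence were introduced in \cite{KLS}, and \cite{PO19} studies continuous network games through variational inequalities. Interventions have been designed from the spectrum of the network \cite{GGG} and from a graphon that generates it \cite{PO23}. We assume no generative model. The work closest to ours in aim is that of Zhang, Parasnis and Amin \cite{ZPA}. Their planner learns non-discriminatory prices by sampling agents and walking briefly through their neighborhoods, using a centrality decomposition of welfare in their pricing model. They also consider misreporting, which we do not. Our subject is the worst-case complexity over general nonlinear costs.

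\paragraph{Stackelberg Games and Bilevel Optimization}
Fully first-order methods for one follower are analyzed in \cite{KKWN}, and \cite{CJZ} gives recent lower bounds for that case. For many followers, \cite{Grontas} differentiates the equilibrium in a distributed way, while \cite{NWZ,HNVW} use gradients only. The last two papers allow dense interactions and impose global rather than per-follower smoothness, so our results do not subsume theirs. From them we take the device of differencing a follower's gradient while its opponents are held fixed. We use none of their theorems.

\paragraph{Sublinear Algorithms}
Simulating a distributed iteration around a few sampled vertices is an idea of Parnas and Ron \cite{PR}. Andoni, Krauthgamer and Pogrow \cite{AKP} show that one coordinate of a sparse, well-conditioned linear system can be approximated in polylogarithmic time if the matrix is symmetric diagonally dominant, but can require polynomially many probes if it is merely positive definite. Optimal size-independent exponents for PageRank estimation appear in \cite{Obs}. These are linear problems, whereas our exponent $\theta^2$ is caused by nonlinearity. Our estimator uses multilevel Monte Carlo \cite{Giles}. It assigns accuracy according to the size of an adjoint variable, as goal-oriented finite element methods do \cite{BR}. Our lower bound uses de Bruijn graphs \cite{dB} and Shamir's secret sharing \cite{Shamir}.

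\section{Preliminaries}
We write $\|\cdot\|$ for Euclidean and operator norms. For vectors $u,v$ with one block per follower, let
\[
|v|_2^2=\frac1k\sum_{i=1}^k\|v_i\|^2,\qquad |v|_\infty=\max_i\|v_i\|,\qquad (u,v)=\frac1k\sum_{i=1}^k\langle u_i,v_i\rangle .
\]
If all blocks have the same dimension, $\avg v=\frac1k\sum_i v_i$.

\subsection{Smooth Monotone Game}
The leader chooses $x\in\R^m$. Follower $i\in[k]$ chooses $y_i\in\R^{n_i}$ and pays $g_i(x,\y)$, where $\y=(y_1,\dots,y_k)$. Let $V_i=\nabla_{y_i}g_i$ and $V=(V_1,\dots,V_k)$.

\begin{definition}[Smooth monotone game]
The followers' game has condition number $\kappa=L/\mu$ if, for all $x$, the map $V(x,\cdot)$ is $L$-Lipschitz and $\langle V(x,\y)-V(x,\y'),\y-\y'\rangle\ge\mu\|\y-\y'\|^2$ for all $\y,\y'$, where $\mu>0$.
\end{definition}
Such a game has a unique Nash equilibrium $\y^*(x)$, the zero of $V(x,\cdot)$ \cite{FP}.

A \emph{network} is a directed graph on $[k]$. The set $N(i)$ consists of $i$ and all $l$ with an arc $l\to i$. The \emph{forward ball} of radius $R$ around $i$ contains the vertices reachable from $i$ in at most $R$ steps. The \emph{backward ball} is defined by reversing the arcs.

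\subsection{Stackelberg Game}
The leader's cost and its value at equilibrium are
\[
f(x,\y)=\frac1k\sum_{i=1}^kf_i(x,\y),\qquad F(x)=f(x,\y^*(x)).
\]

\begin{definition}[$\epsilon$-stationary Stackelberg equilibrium]
The pair $(x,\y^*(x))$ is an $\epsilon$-stationary Stackelberg equilibrium if $\|\nabla F(x)\|\le\epsilon$. An algorithm finds it by returning $x$.
\end{definition}
Only the leader's decision is returned, because listing $\y$ would already take time $k$. Lemma \ref{lem:profile} gives local access to a mean-square approximation of $\y^*(x)$.

\begin{assumption}[Sparse network]\label{ass:net}
All in- and out-degrees are at most $d\ge2$. The functions $g_i$ and $f_i$ depend only on $x$ and $\y_{N(i)}$.
\end{assumption}
\begin{assumption}[Strong monotonicity]\label{ass:mon}
$\|I-D_\y V(x,\y)\|\le q$ for all $(x,\y)$, where $0<q<1$.
\end{assumption}
\begin{assumption}[Smoothness]\label{ass:smooth}
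$\|\nabla^2g_i\|\le\ell$, and both $\nabla^2g_i$ and $\nabla f_i$ are $\ell$-Lipschitz in $(x,\y)$.
\end{assumption}
\begin{assumption}[Boundedness]\label{ass:lip}
$\|\nabla f_i\|\le\ell$ everywhere, $\|V_i(x,0)\|\le\ell$ for all $x$, and $F(0)-\inf F\le\Delta$.
\end{assumption}

Assumption \ref{ass:mon} is a parametrization of all smooth strongly monotone games. Multiplying the costs of a game of condition number $\kappa$ by $\mu/L^2$ leaves $\y^*$ unchanged and gives $\|I-D_\y V\|^2\le1-\kappa^{-2}$. Conversely, Assumption \ref{ass:mon} gives $\mu=1-q$ and $L=1+q$.

A \emph{query} names a follower $i$ and a point $(x,\y_{N(i)})$, and returns the full gradients $\nabla g_i$ and $\nabla f_i$ there. A follower is \emph{consulted} if it is queried at least once. The algorithm knows $d,q,\ell,\Delta$ and can read adjacency lists. These four parameters are fixed. The letter $C$ and the symbols $O,\Omega,\Theta$ hide constants that depend on them, but never on $k$, $m$ or the $n_i$. A tilde also hides powers of $\log(1/\epsilon)$ and of $\log(1/\beta)$, where $\beta$ is the failure probability.

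\section{Stackelberg Games with Multiple Followers on a Network}\label{sec:problem}
By the implicit function theorem,
\begin{equation}\label{eq:hyper}
D\y^*=-(D_\y V)^{-1}D_xV,\qquad \nabla F(x)=\nabla_xf+(D\y^*)^\top\nabla_\y f,
\end{equation}
with the derivatives of $V$ and $f$ evaluated at $(x,\y^*(x))$. We first explain informally the three obstacles to estimating \eqref{eq:hyper} from a sample.

The first is sampling error, which costs $\epsilon^{-2}$. The second is distance. Gradient play needs $R$ rounds to reach accuracy $q^R=\epsilon$, and these rounds involve $d^R=\epsilon^{-2\theta}$ followers around each sampled one.

The third obstacle is that gradient play contracts only in mean square. In $r$ steps, a unit signal at every follower can be gathered on a $d^{-r}$ fraction of the population, where it has size $(q\sqrt d)^r$. This grows with $r$ exactly when $\theta>1$. Call these followers \emph{hubs}. An influence that takes $r$ steps to reach the hubs and $r$ steps to spread out again contributes $q^{2r}$ to $\nabla F$, so it matters until $q^{2r}=\epsilon$. Its sign depends on the Jacobian at the hubs, and hence on the equilibrium there. Since hubs are rare, we need mean-square accuracy $d^{-r/2}=q^{\theta r}$ to predict it. This involves $d^{\theta r}=\epsilon^{-\theta^2}$ followers.

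An optimal method must pay this last price only at the hubs, whose positions it does not know in advance.

\section{The Fully First-order Method}
We expand $\nabla F$ in a series of local terms. We then evaluate each term with an accuracy that varies from follower to follower.

\subsection{Reformulation}
To treat gradient play and the extragradient method together, we isolate the properties that we need.

\begin{definition}[Local scheme]\label{def:scheme}
A local scheme with rate $q\in(0,1)$, growth $b>1$ and constant $C_0$ consists of a directed graph containing the network, together with maps $T,J,K$ of $(x,\y)$ with block rows $T_i,J_i,K_i$. With neighborhoods and balls taken in this graph, we require:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Forward and backward balls of radius $R$ have at most $C_0b^R$ vertices. The rows $T_i,J_i,K_i$ depend only on $(x,\y_{N(i)})$, and $J_{il}=0$ for $l\notin N(i)$.
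\item $|\y^*(x)|_2\le C_0$ and $|T(x,\y)-\y^*(x)|_2\le q\,|\y-\y^*(x)|_2$. Moreover $\|J\|\le q$ and $\|K_i\|\le C_0$ everywhere, and $J_i,K_i$ are $C_0$-Lipschitz.
\item $D\y^*=J\,D\y^*+K$ at $(x,\y^*(x))$.
\item Deterministic procedures with at most $C_0$ queries compute $T_i$ exactly, and compute $J_i^\top v$ and $K_i^\top v$, for any $v$, to any prescribed additive accuracy.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:scheme}
Let Assumptions \ref{ass:net}, \ref{ass:smooth} and \ref{ass:lip} hold, and let balls of radius $R$ in the network have $O(b_0^R)$ vertices, where $b_0>1$. One may always take $b_0=d$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under Assumption \ref{ass:mon}, there is a local scheme with rate $q$ and growth $b_0$.
\item If instead the game has known constants $\mu,L$ and $\kappa=L/\mu$, there is a local scheme with rate $\sqrt{1-1/(4\kappa)}$ and growth $b_0^2$.
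\end{enumerate}
In both cases $C_0$ is independent of $k$ and of all dimensions.
\end{lemma}
The proof is in Appendix \ref{app:missing}. No second-order information is needed, because for $h>0$
\begin{equation}\label{eq:fd}
\Big\|\frac{\nabla g_i(x,y_i+hv,\y_{-i})-\nabla g_i(x,\y)}{h}-DV_i(x,\y)^\top v\Big\|\le\frac{\ell h}2\|v\|^2 ,
\end{equation}
where $DV_i$ is the Jacobian in $(x,\y)$.

Until the end of Section \ref{sec:analysis} we fix a local scheme, allow constants to depend on $C_0,b,q$, and define $\theta$ by $b=q^{-2\theta}$. For $b=d$ this agrees with \eqref{eq:exponents}. We may assume $\theta\ge1$, since otherwise we can increase $b$ to $q^{-2}$ without changing $\gamma$ or $\nu$.

Put $A=J/q$, so that $\|A\|\le1$, and put $c=\sum_i\nabla_\y f_i$, so that $|c|_\infty\le C$. By (iii), $D\y^*=\sum_{n\ge0} q^nA^nK$. Hence
\begin{equation}\label{eq:series}
\nabla F(x)=\sum_{n\ge0}q^nG_n(x),\qquad G_n(x)=\frac1kK^\top(A^\top)^nc+\mathbf 1_{n=0}\nabla_xf,
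\end{equation}
evaluated at $(x,\y^*(x))$. By Cauchy--Schwarz, $\|G_n\|\le C$, and so $\|\nabla F\|\le C$.

Fix $x$ and omit it from the notation. For a \emph{precision} $p\in(0,1]$, let $\y[p]$ be the result of applying $T$ to the zero profile $\lceil\log_qp\rceil$ times.

\begin{lemma}\label{lem:profile}
$|\y[p]-\y^*|_2\le Cp$, and any one block of $\y[p]$ can be computed with $O(p^{-2\theta})$ queries.
\end{lemma}
\begin{proof}
The first claim follows from (ii). Let $R=\lceil\log_qp\rceil$. To obtain block $i$, we need iterate $R-s$ only on the backward ball of radius $s$ around $i$. Computing each of these values once takes $O(\sum_{s\le R}b^s)=O(b^R)=O(p^{-2\theta})$ queries.
\end{proof}

\subsection{Algorithm}
\paragraph{Intuition}
Only terms with $q^n\ge\epsilon$ matter in \eqref{eq:series}, and $G_n$ is needed to accuracy $t=t_n:=\epsilon q^{-n}\in[\epsilon,1]$. The factors of $(A^\top)^n$ are not equally sensitive. Near either end of the product, one of the two vectors acting on a factor has had little time to concentrate. We therefore give position $j$ the precision
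\[
p_j=t\,b^{-\min\{j,\,n-j\}/2},\qquad 0\le j\le n,
\]
and define the reference vectors
\begin{equation}\label{eq:ref}
\bar\lambda_0=c(\y[t]),\qquad \bar\lambda_{j+1}=A(\y[p_j])^\top\bar\lambda_j,\qquad
\bar X^n_i=K_i(\y[t])^\top\bar\lambda_{n,i}+\mathbf 1_{n=0}\nabla_xf_i(\y[t]).
\end{equation}

\begin{lemma}\label{lem:bias}
$\|\avg\bar X^n-G_n\|\le C(n+1)t$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:perturb} with $x'=x$ and $\y_j=\y[p_j]$, noting that $p_0=p_n=t$. The two boundary terms are $O(t)$. By Lemmas \ref{lem:amp} and \ref{lem:tri}, the $j$-th term of the sum is at most $Cp_j\min\{b^{j/2},b^{(n-1-j)/2}\}\le Ct$.
\end{proof}

Evaluating $\bar X^n_i$ is still too expensive, because it uses the finest precision throughout a large ball. We instead let each follower choose its precision from the size of its own block of the adjoint vector $\lambda_j$. Large blocks are rare, so fine precisions are rarely used.

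\paragraph{Algorithm}
For a level $\tau\in[t,1]$, start from $\lambda_0=c(\y[\tau])$. Given $\lambda_j$, let $w_{j,i}$ be the least power of two that is at least $\max\{1,\|\lambda_{j,i}\|\}$, and set
\begin{equation}\label{eq:adaptive}
p_{j,i}=\max\Big\{\frac{\tau}{w_{j,i}},\,p_j\Big\},\qquad
\lambda_{j+1}=\sum_{i=1}^kA_i(\y[p_{j,i}])^\top\lambda_{j,i}.
\end{equation}
After $n$ steps, put
\begin{equation}\label{eq:output}
X^{n,\tau}_i=K_i(\y[p_{n,i}])^\top\lambda_{n,i}+\mathbf 1_{n=0}\nabla_xf_i(\y[\tau]).
\end{equation}
In \eqref{eq:adaptive} and \eqref{eq:output}, each product with $A_i^\top$ or $K_i^\top$ stands for its approximation from (iv) with additive error at most $\epsilon$. For $\tau>1$ we set $X^{n,\tau}=0$. All these vectors are deterministic. The algorithm computes only the blocks that it needs.

\begin{algorithm}[h]
\caption{Local Fully First-order Estimator of the Leader's Gradient}\label{alg}
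\textbf{Input:} $x$, $\epsilon$ \qquad \textbf{Output:} $\widehat G$
\begin{algorithmic}[1]
\State $\widehat G\gets0$
\For{$n=0,\dots,\lfloor\log_q\epsilon\rfloor$}
\State $t\gets\epsilon q^{-n}$
\For{$\tau\in\{t,2t,4t,\dots\}$ with $\tau\le1$}
\State draw a list $S$ of $(\tau/t)^2$ independent uniform followers
\State $\widehat G\gets\widehat G+\dfrac{q^n}{|S|}\displaystyle\sum_{i\in S}\big(X_i^{n,\tau}-X_i^{n,2\tau}\big)$
\Comment{Evaluate \eqref{eq:adaptive}--\eqref{eq:output} locally.}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:net}--\ref{ass:lip} hold, let $\epsilon,\beta\in(0,1/2]$, and let $\gamma,\nu$ be as in \eqref{eq:exponents}. With probability at least $1-\beta$, a randomized algorithm can
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item estimate $\nabla F(x)$ within $\epsilon$ at a given $x\in\R^m$, using $\tO(\epsilon^{-\gamma})$ queries;
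\item find an $\epsilon$-stationary Stackelberg equilibrium using $\tO(\epsilon^{-\gamma})$ queries, if $m=1$;
\item find an $\epsilon$-stationary Stackelberg equilibrium using $\tO(\epsilon^{-\gamma-\nu})$ queries, for any $m$.
\end{enumerate}
The bounds do not depend on $k$, $m$ or the $n_i$. They also hold, with $\theta=\ln b/(2\ln(1/q))$, if Assumption \ref{ass:mon} is replaced by strong monotonicity and a local scheme of rate $q$ and growth $b$.
\end{theorem}

\begin{corollary}\label{cor:grid}
Fix $\mu$, $L$ and a polynomial bound on the sizes of the network's balls. Under Assumptions \ref{ass:net}, \ref{ass:smooth} and \ref{ass:lip}, an $\epsilon$-stationary Stackelberg equilibrium can be found with $\tO(\epsilon^{-4})$ queries, and with $\tO(\epsilon^{-2})$ queries if $m=1$.
\end{corollary}
\begin{proof}
In Lemma \ref{lem:scheme}(b), take $b_0$ so close to $1$ that $\theta\le1$.
\end{proof}

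\subsection{Proof Outline}
Part (a) is proved in Subsection \ref{sub:err}. The vectors $X^{n,\tau}$ are within $\tO(\tau)$ of $\bar X^n$ in mean square, and a random block costs $\tO(\tau^{-2})$ times a factor that does not depend on $\tau$. These two rates balance, so all levels of Algorithm \ref{alg} obey the same cost bound.

Part (b) combines (a) with a search for a sign change of $F'$ and bisection. Part (c) uses normalized gradient descent. Both proofs are in Appendix \ref{app:missing}. They cannot use a smoothness constant for $F$, since Section \ref{sec:lower} shows that for $\theta>3$ no such constant is uniform in $k$. The next lemma, also proved in Appendix \ref{app:missing}, takes its place.

\begin{lemma}\label{lem:holder}
There is a known $\delta=\widetilde\Omega(\epsilon^{\nu-1})$ such that $\|x-x'\|\le\delta$ implies $\|\nabla F(x)-\nabla F(x')\|\le\epsilon/4$.
\end{lemma}

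\subsection{Error decomposition}\label{sub:err}
The sum over $\tau$ in Algorithm \ref{alg} telescopes in expectation. Therefore
\begin{equation}\label{eq:decomp}
\widehat G-\nabla F(x)=\underbrace{-\sum_{n:\,q^n<\epsilon}q^nG_n}_{E_1}
+\underbrace{\sum_{n:\,q^n\ge\epsilon}q^n\big(\avg X^{n,t_n}-G_n\big)}_{E_2}
+\underbrace{\widehat G-\E\widehat G}_{E_3}.
\end{equation}
In the next two lemmas, $q^n\ge\epsilon$ and $t=t_n\le\tau\le1$. In particular $n=O(\log(1/\epsilon))$.

The rows in \eqref{eq:adaptive} are evaluated at different profiles, so they need not form a matrix of norm at most one. We first show that the recursion is nevertheless stable.

\begin{lemma}\label{lem:stable}
$|\lambda_j-\bar\lambda_j|_2=\tO(\tau)$ for all $j\le n$, and $|X^{n,\tau}-\bar X^n|_2=\tO(\tau)$.
\end{lemma}
\begin{proof}
Define
\[
D_j^2=\frac1k\sum_{i=1}^kw_{j,i}^2\,\big\|(\y[p_{j,i}]-\y[p_j])_{N(i)}\big\|^2 .
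\]
Followers with $p_{j,i}=p_j$ contribute zero. Group the others by the value $w$ of $w_{j,i}$, which is a power of two with $1\le w<\tau/p_j$. Since $1/p_j\le\epsilon^{-1}b^{n/4}\le\epsilon^{-1-\theta/2}$, there are $O(\log(1/\epsilon))$ groups. Extend the sum over one group to all followers and apply Lemma \ref{lem:profile}. The group then contributes at most
\[
Cw^2\,\big|\y[\tau/w]-\y[p_j]\big|_2^2\le Cw^2(\tau/w+p_j)^2\le C\tau^2 .
\]
Thus $D_j=\tO(\tau)$.

Write $\lambda_{j+1}=A(\y[p_j])^\top\lambda_j+e_j$. Then $e_j$ is a sum of $k$ vectors. The $i$-th is supported on $N(i)$ and has norm at most $Cw_{j,i}\|(\y[p_{j,i}]-\y[p_j])_{N(i)}\|+\epsilon$. Each block lies in $O(1)$ of these supports, so $|e_j|_2\le C(D_j+\epsilon)=\tO(\tau)$. As $\|A(\y[p_j])\|\le1$,
\[
|\lambda_{j+1}-\bar\lambda_{j+1}|_2\le|\lambda_j-\bar\lambda_j|_2+|e_j|_2 .
\]
Together with $|\lambda_0-\bar\lambda_0|_2\le C\tau$, this proves the first claim. For the second, $p_n=t$ gives
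\[
|X^{n,\tau}-\bar X^n|_2\le C\big(|\lambda_n-\bar\lambda_n|_2+D_n+\epsilon+\tau\big)=\tO(\tau).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
For a uniformly random $i$, computing $X_i^{n,\tau}$ takes $\tO(\tau^{-2}t^{2-2\theta}q^{-n\gamma})$ queries in expectation.
\end{lemma}
\begin{proof}
The precision $p_{j,l}$ is determined by the single block $\lambda_{j,l}$. Hence $X_i^{n,\tau}$ needs the product of follower $l$ at position $j$ only if $l$ lies in the forward ball of radius $n-j$ around $i$. For fixed $l$, this has probability at most $C_0b^{n-j}/k$. We compute the needed products once each, in order of increasing $j$. By Lemma \ref{lem:profile}, the product indexed by $(j,l)$ costs $O(p_{j,l}^{-2\theta})$ queries. Since $\theta\ge1$,
\[
p_{j,l}^{-2\theta}\le(w_{j,l}/\tau)^2\,p_j^{2-2\theta}.
\]
Lemma \ref{lem:stable} and $|\bar\lambda_j|_2\le C$ give $\frac1k\sum_lw_{j,l}^2\le4+4|\lambda_j|_2^2=\tO(1)$. The expected cost of position $j$ is therefore
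\[
\tO\Big(\tau^{-2}\,t^{2-2\theta}\;b^{\,n-j+(\theta-1)\min\{j,n-j\}}\Big).
\]
The exponent of $b$ is piecewise linear in $j$, with values $n$, $\theta n/2$ and $0$ at $j=0$, $n/2$ and $n$. So the last factor is at most $b^{n\max\{1,\theta/2\}}=q^{-n\max\{2\theta,\theta^2\}}=q^{-n\gamma}$. Finally, the needed blocks of $\lambda_0$ and the term $\nabla_xf_i$ cost $O(b^n\tau^{-2\theta})$, which satisfies the same bound because $\tau\ge t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
We bound the three terms of \eqref{eq:decomp}.
\begin{itemize}[leftmargin=*]
\item \textbf{Bounding $E_1$:} $\|G_n\|\le C$ gives $\|E_1\|=O(\epsilon)$.
\item \textbf{Bounding $E_2$:} By Lemmas \ref{lem:bias} and \ref{lem:stable}, each summand is $\tO(q^nt_n)=\tO(\epsilon)$. There are $O(\log(1/\epsilon))$ summands.
\item \textbf{Bounding $E_3$:} Lemma \ref{lem:stable} gives $|X^{n,\tau}-X^{n,2\tau}|_2=\tO(\tau)$. This includes the last level, where $\tau>1/2$ and $|\bar X^n|_2\le C$. The batch $(n,\tau)$ has $(\tau/t)^2$ samples and weight $q^n$, so its variance is $\tO(q^{2n}t^2)=\tO(\epsilon^2)$. There are $O(\log^2(1/\epsilon))$ independent batches.
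\end{itemize}
Hence $\E\|\widehat G-\nabla F(x)\|^2=\tO(\epsilon^2)$. By Lemma \ref{lem:cost}, a batch costs $\tO(t^{-2\theta}q^{-n\gamma})$ queries in expectation. Since $t\le1$ and $2\theta\le\gamma$, this is $\tO((tq^n)^{-\gamma})=\tO(\epsilon^{-\gamma})$.

Run Algorithm \ref{alg} with $\epsilon$ reduced by a polylogarithmic factor, so that its root-mean-square error is at most $\epsilon/12$. Abort the run if it exceeds $16$ times the bound on its expected cost. By Markov's inequality, it finishes within $\epsilon/3$ of $\nabla F(x)$ with probability at least $7/8$. As in \cite{NY}, make $O(\log(1/\beta))$ independent runs, and return an output that lies within $2\epsilon/3$ of the outputs of more than half of the runs. With probability at least $1-\beta$, more than half of the runs succeed. In that case such an output exists, and every such output is within $\epsilon$ of $\nabla F(x)$.
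\end{proof}

If $V$ is affine in $(x,\y)$, the schemes of Lemma \ref{lem:scheme} have constant $A$ and $K$. Each product then costs $O(1)$ queries, and the same proof gives the exponent $\max\{2,2\theta\}$. So the exponent $\theta^2$ can arise only in nonlinear games.

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix an integer $d\ge2$, and fix $q\in(0,1)$, $\ell\ge3$ and $\Delta>0$. Let $\epsilon$ be sufficiently small, $k$ sufficiently large, and $m\ge1$. Suppose that a randomized algorithm succeeds with probability at least $2/3$ on every game satisfying Assumptions \ref{ass:net}--\ref{ass:lip}, with arbitrary action dimensions $n_i$, at one of these tasks:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item estimating $\nabla F(0)$ within $\epsilon$;
\item finding an $\epsilon$-stationary Stackelberg equilibrium.
\end{enumerate}
Then it consults $\Omega(\min\{k,\epsilon^{-\gamma}\})$ followers in the worst case. This holds even if the network is known and consulting follower $i$ reveals the entire functions $g_i$ and $f_i$.
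\end{theorem}

\begin{corollary}\label{cor:kappa}
Fix $\kappa\ge2$, $d\ge2$, $\ell\ge3$ and $\Delta>0$. Consider the games with $\mu=2/(\kappa+1)$ and $L=\kappa\mu$ that satisfy Assumptions \ref{ass:net}, \ref{ass:smooth} and \ref{ass:lip}. For every $m\ge1$, the randomized query complexity of finding an $\epsilon$-stationary Stackelberg equilibrium, in the worst case over $k$ and the $n_i$, is
\[
\Omega\big(\epsilon^{-(\kappa\ln d)^2/64}\big)\qquad\text{and}\qquad O\big(\epsilon^{-70(\kappa\ln d)^2}\big).
\]
\end{corollary}
\begin{proof}
Put $s=\kappa\ln d\ge2\ln2$. The scheme of Lemma \ref{lem:scheme}(b) has $\theta\le8s$, so $\gamma+\nu\le64s^2+4s+\frac12<70s^2$. For the lower bound, use Theorem \ref{thm:lower} with $q=(\kappa-1)/(\kappa+1)$. Then $1-q=\mu$, $1+q=L$ and $\ln(1/q)\le2/(\kappa-1)\le4/\kappa$. Hence $\theta\ge s/8$.
\end{proof}

\subsection{The Hard Game}
It suffices to take $m=1$, since the costs can ignore further coordinates of $x$. In this subsection $\theta\ge1$. We hide one bit among half of the followers. The hubs reconstruct it, and the bit determines the phase of an oscillation in $F$.

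\paragraph{The network}
Let $r\ge2$ and $R\ge\max\{2r,\theta r+1\}$ be even integers, and put
\begin{equation}\label{eq:params}
M=d^R,\qquad U=(q\sqrt d)^r\ge1,\qquad \rho=q^{R-1}d^{r/2}=q^{R-1-\theta r}\le1,\qquad Q=\lceil U/\rho\rceil\le2U/\rho .
\end{equation}
There are $2M$ followers, indexed by $\mathbb Z_2\times[d]^R$, with arcs
\[
(s,\,a_1a_2\cdots a_R)\to(s+1,\,a_2\cdots a_Ra),\qquad a\in[d].
\]
All in- and out-degrees equal $d$, and there are no loops. A follower is \emph{even} if $s=0$. A \emph{hub} is an even follower whose first $r$ symbols equal its last $r$ symbols, so there are $d^{R-r}$ hubs. A walk is determined by its start and the symbols it appends. Since $R\ge2r$, each even follower $v$ has
\begin{itemize}[leftmargin=*]
\item exactly one walk of length $R$ to each hub;
\item exactly one walk of length $r$ that starts at $v$ and ends at a hub;
\item exactly one walk of length $r$ that starts at a hub and ends at $v$.
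\end{itemize}

\paragraph{The secret}
Let $\mathbb F$ be a field with $M<|\mathbb F|\le2M$. Assign distinct nonzero elements $\xi_v\in\mathbb F$ to the $M$ even followers. Let $\mathcal P$ be the set of polynomials $P$ over $\mathbb F$ of degree at most $\lfloor M/2\rfloor$ with $P(0)\in\{0,1\}$. Draw $P$ uniformly from $\mathcal P$. The secret is $\sigma=P(0)$, and the share of $v$ is $P(\xi_v)$. By interpolation, any $\lfloor M/2\rfloor$ shares are independent and uniform given $\sigma$ \cite{Shamir}.

Let $(e_a)_{a\in\mathbb F}$ be the standard basis of $\R^{\mathbb F}$, and define the unit vector $\mathbf e_P=M^{-1/2}(e_{P(\xi_v)})_v$. Distinct polynomials in $\mathcal P$ agree at no more than $M/2$ points, so $\|\mathbf e_P-\mathbf e_{P'}\|\ge1$.

Fix smooth compactly supported functions $\chi,\varphi,\zeta:\R\to\R$ such that $\chi(s)=s$ on $[-1,1]$, $\varphi(0)=1$, $\varphi=0$ on $[1/9,\infty)$, $\zeta(1)=1$, and $\zeta=0$ outside $[1/2,2]$. Identify $\R^2$ with $\mathbb C$, and define
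\[
\Psi(z)=\sum_{P'\in\mathcal P}\ii^{P'(0)}\varphi\big(\|z-\mathbf e_{P'}\|^2\big),\qquad
\Phi(u)=\zeta(|u|)\,(u/|u|)^Q,\quad\Phi(0)=0 .
\]
The decoder $\Psi$ does not depend on the chosen $P$. Its summands have disjoint supports, and $\Psi(\mathbf e_P)=\ii^\sigma$.

\paragraph{The costs}
The followers' costs have the form
\begin{equation}\label{eq:hard}
g_i(x,\y)=\tfrac12\|y_i\|^2-\langle y_i,(W\y)_i+s_i\rangle-\psi_i(x,\y),
\end{equation}
where the matrix $W$ has zero diagonal blocks. The equilibrium condition is $y_i=(W\y)_i+s_i+\nabla_{y_i}\psi_i$. The action $y_i$ consists of all variables \emph{owned} by $i$ in the list below. The linear equations in the list define $W$ and $s$, and all unspecified entries are zero. Each equation reads only variables owned by in-neighbors of the owner of its left side.

\begin{enumerate}[leftmargin=*]
\item \emph{Gathering the leader's signal.} Each walk $\omega$ of length $j\in[r]$ that ends at a hub has a variable $u_\omega\in\mathbb C$, owned by its first vertex. If $j=r$, we call $u_\omega$ a \emph{source} and add to its owner's $\psi_i$ the term
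\begin{equation}\label{eq:source}
\alpha\big(\chi(\operatorname{Re}u_\omega)\cos x+\chi(\operatorname{Im}u_\omega)\sin x\big).
\end{equation}
If $j<r$, its equation is $u_\omega=\frac q{\sqrt d}\sum_{\omega'}u_{\omega'}$, summed over the $d$ walks that extend $\omega$ backward by one step. For $j=r-1$ the coefficient is halved. For a hub $h$, let $\bar u_h$ denote $d^{-1/2}\sum_\omega u_\omega$, summed over the $d$ walks of length one that end at $h$.

\item \emph{Transmitting the shares.} For each even follower $v$ and hub $h$ there are variables $z_{v,h,0},\dots,z_{v,h,R-1}\in\R^{\mathbb F}$. They are owned, in order, by the first $R$ vertices of the walk of length $R$ from $v$ to $h$. Their equations are
\[
z_{v,h,0}=d^{-(R-r)/2}e_{P(\xi_v)},\qquad z_{v,h,j+1}=q\,z_{v,h,j}.
\]
Let $\bar z_h=(z_{v,h,R-1})_v$.

\item \emph{The gate.} Each hub $h$ owns a scalar $o_h$, and $\psi_h$ contains the term
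\begin{equation}\label{eq:gate}
\alpha'\rho^3\,\chi\Big(\frac{o_h}\rho\Big)\operatorname{Re}\Big[\Phi\Big(\frac{2q\,\bar u_h}{\alpha U}\Big)\,\Psi\Big(\frac{\bar z_h}\rho\Big)\Big].
\end{equation}

\item \emph{Spreading the result.} Each walk $\omega$ of length $j\in[r]$ that starts at a hub $h$ has a scalar $o_\omega$, owned by its last vertex. Its equation is $o_\omega=\frac q{2\sqrt d}o_h$ if $j=1$. Otherwise it is $o_\omega=\frac q{\sqrt d}o_{\omega^-}$, where $\omega^-$ is $\omega$ without its last step.
\end{enumerate}
For an even follower $i$, let $f_i=o_\omega$, where $\omega$ is the walk of length $r$ from a hub to $i$. For the other followers let $f_i=0$. The polynomial $P$ enters the costs only through the vectors $s_v$, and $s_v$ depends only on the share of $v$.

\subsection{Analysis of the Hard Game}

\begin{lemma}\label{lem:valid}
There are $\alpha,\alpha'\in(0,1)$, depending only on $q$, for which the game satisfies Assumptions \ref{ass:net}--\ref{ass:smooth} and the first two bounds of Assumption \ref{ass:lip}, with $\ell=3$.
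\end{lemma}
\begin{proof}
Assumption \ref{ass:net} holds by construction. Choose $\alpha$ so that the derivatives of \eqref{eq:source} of orders one to three have operator norm at most $q/2$.

The derivatives of $z\mapsto\varphi(\|z\|^2)$ up to order three are bounded independently of the dimension. Since the summands of $\Psi$ have disjoint supports, the same is true of $\Psi$. Also $\|D^j\Phi\|\le CQ^j$ for $j\le3$. The linear map defining $\bar u_h$ has norm one, and $2qQ/(\alpha U)\le4/(\alpha\rho)$. By the product rule, the $j$-th derivative of \eqref{eq:gate} has norm at most $C\alpha^{-3}\alpha'\rho^{3-j}$ for $j\le3$, where $C$ is absolute. As $\rho\le1$, we can choose $\alpha'$ so that these norms are at most $q/2$.

Each $\psi_i$ has at most one source term and one gate term. The vector $s_v$ has $d^{R-r}$ nonzero blocks of norm $d^{-(R-r)/2}$, so $\|s_v\|=1$. Up to permutations of rows and of columns, $W$ is a direct sum of blocks of norm at most $q$. Hence $\|V_i(x,0)\|\le1+q$ and $\|\nabla^2g_i\|\le1+2q$, and $\nabla^2g_i$ is $q$-Lipschitz. Each $f_i$ is linear with gradient norm at most one.

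It remains to check Assumption \ref{ass:mon}. Write $I-D_\y V=W+E$, where $E$ comes from the $\psi_i$. Split a vector as $v=(v^{(1)},v^{(2)},v^{(3)})$. The first part holds the sources and the $o_h$, the second holds the variables that appear in some $\bar u_h$ or $\bar z_h$, and the third holds the rest. These parts are disjoint because $r\ge2$.

The blocks of $W$ that read the first part read nothing else and have norm $q/2$. No block reads the second part. So
\[
\|Wv\|^2\le\tfrac{q^2}4\|v^{(1)}\|^2+q^2\|v^{(3)}\|^2 .
\]
Different source and gate terms involve disjoint sets of follower variables, all in the first two parts. So $\|Ev\|^2\le\frac{q^2}4(\|v^{(1)}\|^2+\|v^{(2)}\|^2)$. A hub owns none of the variables in its $\bar u_h$ and $\bar z_h$. The nonzero rows of $E$ therefore belong to the first part, where the rows of $W$ vanish. Thus $\|(W+E)v\|^2=\|Wv\|^2+\|Ev\|^2\le q^2\|v\|^2$.
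\end{proof}

\begin{lemma}\label{lem:value}
$F(x)=\dfrac aQ\cos\Big(Qx+\dfrac{\sigma\pi}2\Big)$, where $a$ does not depend on $P$ and $\frac{\alpha'}4q^{2r}\rho\le a\le\frac{\alpha'}2q^{2r}\rho$.
\end{lemma}
\begin{proof}
The equilibrium is unique, so it suffices to exhibit a solution of its equations. Since $\chi'=1$ on $[-1,1]$, each source can be set to $\alpha e^{\ii x}$. The linear equations then give
\[
\bar u_h=\sqrt d\cdot\tfrac12(q\sqrt d)^{r-1}\alpha e^{\ii x}=\frac{\alpha U}{2q}e^{\ii x},\qquad
\bar z_h=q^{R-1}d^{-(R-r)/2}M^{1/2}\,\mathbf e_P=\rho\,\mathbf e_P .
\]
The gate equation becomes $o_h=\alpha'\rho^2\chi'(o_h/\rho)\cos(Qx+\sigma\pi/2)$. It is solved by $o_h=\alpha'\rho^2\cos(Qx+\sigma\pi/2)$, for which $|o_h/\rho|\le1$. Each even follower has $f_i=\frac12(q/\sqrt d)^ro_h$, and half of the followers are even. This gives the formula with $a=\frac{\alpha'}4(q/\sqrt d)^r\rho^2Q$. The bounds on $a$ follow from $U/\rho\le Q\le2U/\rho$.
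\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove the bound $\Omega(\epsilon^{-\gamma})$ when $k\ge C_1\epsilon^{-\gamma}$, for some constant $C_1$. For smaller $k$, apply that bound with $\epsilon'=(C_1/k)^{1/\gamma}>\epsilon$, since a solution for $\epsilon$ is a solution for $\epsilon'$. The case $\theta\le1$ is Lemma \ref{lem:poll}. For $\theta>1$ we choose the parameters of the hard game as follows.
\begin{itemize}[leftmargin=*]
\item If $\theta\le2$, take $r=2$ and the largest even $R$ with $\frac{\alpha'}4q^{2r}\rho\ge5\epsilon$. Then $q^R=\Theta(\epsilon)$, so $M=q^{-2\theta R}=\Theta(\epsilon^{-2\theta})$.
\item If $\theta>2$, let $R$ be the least even integer with $R\ge\theta r+1$, so that $q^2<\rho\le1$. Take the largest even $r$ with $\frac{\alpha'}4q^{2r}\rho\ge5\epsilon$. Then $q^{2r}=\Theta(\epsilon)$, so $M=\Theta(q^{-2\theta^2r})=\Theta(\epsilon^{-\theta^2})$.
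\end{itemize}
For small $\epsilon$ both choices are admissible. They give $M=\Theta(\epsilon^{-\gamma})$ and $5\epsilon\le a=O(\epsilon)$, so $F(0)-\inf F\le2a\le\Delta$.

For $k\ge2M$, take $\lfloor k/(2M)\rfloor$ disjoint copies of the game with the same $P$. Add isolated followers with $g_i=\frac12y_i^2$ and $f_i=0$ to reach $k$. This multiplies $F$ by a factor in $[1/2,1]$, so
\[
F'(x)=-a'\sin(Qx+\sigma\pi/2),\qquad a'>2\epsilon .
\]
The two possible values of $F'(0)$ differ by more than $2\epsilon$. Since $\max\{|\sin Qx|,|\cos Qx|\}\ge1/\sqrt2$, no $x$ is $\epsilon$-stationary for both values of $\sigma$. A correct answer to either task therefore determines $\sigma$.

An algorithm that consults at most $\lfloor M/2\rfloor$ followers sees at most that many shares. Each new share is uniform given $\sigma$ and the earlier ones, even if it is chosen adaptively. The output is thus independent of $\sigma$, and it is correct with probability at most $1/2$.
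\end{proof}

For $\theta>2$ these games have $\sup|F''|=a'Q=\Theta(\epsilon^{(3-\theta)/2})$. When $\theta>3$, this is unbounded as $\epsilon\to0$, so $F$ has no smoothness constant that is uniform in $k$.

\paragraph{Conclusion}
In a smooth strongly monotone game on a bounded-degree network, a leader with a population-average cost can reach stationarity by consulting a number of followers that is independent of the population size. For gradient estimation, and for a scalar leader, this number is $\widetilde\Theta(\min\{k,\epsilon^{-\gamma}\})$ in the worst case, with $\gamma=\max\{2,2\theta,\theta^2\}$. For these tasks, gradient queries are as effective as full disclosure of the cost functions, up to logarithmic factors.

\paragraph{Future Work}
The exact exponent of the equilibrium problem for $m\ge2$ remains open. We also do not know whether $\gamma$ decreases for potential games or for followers with scalar actions. Constrained actions and noisy gradients are not covered by our analysis.

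\appendix
\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Lemma \ref{lem:scheme}]
A ball of radius $R$ has at most $1+d+\dots+d^R\le2d^R$ vertices, so $b_0=d$ is allowed. Strong monotonicity gives $|\y^*|_2\le|V(x,0)|_2/\mu\le\ell/\mu$. Write $H=D_\y V$. The rows of $H$ and $D_xV$ are rows of the Hessians $\nabla^2g_i$, so they are local, bounded and Lipschitz. Inequality \eqref{eq:fd} follows from Taylor's formula and the symmetry of $\nabla^2g_i$.

(a) Use the network itself, with $T=\y-V$, $J=I-H$ and $K=-D_xV$. Property (i) is immediate. Properties (ii), (iii) and (iv) follow from Assumption \ref{ass:mon}, \eqref{eq:hyper} and \eqref{eq:fd}, respectively.

(b) Join $l$ to $i$ whenever the network has a walk of length at most two from $l$ to $i$. This graph has growth $b_0^2$. With $\eta=1/(4L)$, set
\[
\mathbf w=\y-\eta V(\y),\qquad T=\y-\eta V(\mathbf w),\qquad J=I-\eta H+\eta^2H^2,\qquad K=-\eta(I-\eta H)D_xV,
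\]
where $H$ and $D_xV$ are evaluated at $(x,\y)$. The standard extragradient estimate \cite{Tseng} reads
\begin{align*}
\|T-\y^*\|^2&=\|\y-\y^*\|^2-2\eta\langle V(\mathbf w),\mathbf w-\y^*\rangle+\eta^2\|V(\mathbf w)-V(\y)\|^2-\|\y-\mathbf w\|^2\\
&\le\|\y-\y^*\|^2-2\eta\mu\|\mathbf w-\y^*\|^2-\tfrac{15}{16}\|\y-\mathbf w\|^2\le(1-\eta\mu)\|\y-\y^*\|^2 .
\end{align*}
The same computation for the linear operator $v\mapsto Hv$ gives $\|J\|^2\le1-\eta\mu=1-1/(4\kappa)$. Each of $J_i,K_i$ is a sum of $O(1)$ products of bounded Lipschitz local matrices, which proves (i) and (ii). Property (iii) follows from $I-J=\eta(I-\eta H)H$ and \eqref{eq:hyper}. For (iv), apply \eqref{eq:fd} first at $i$ and then at each of its network neighbors.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:holder}]
Let $h=\|x'-x\|$ and $v=\y^*(x')-\y^*(x)$. Integrating $D\y^*=\sum_lq^lA^lK$ along the segment gives
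\[
v=\sum_{l\ge0}q^lv_l,\qquad v_l=\int_0^1A^lK\,(x'-x)\,ds,
\]
where the matrices are evaluated at $x+s(x'-x)$ and its equilibrium. By Lemma \ref{lem:amp}, $|v_l|_2\le Ch$ and $|v_l|_\infty\le Chb^{l/2}$. In particular $|v|_2\le Ch$.

Apply Lemma \ref{lem:perturb} with $\y_j=\y^*(x')$ for all $j$, so that $\bar G=G_n(x')$. In Lemma \ref{lem:tri}, put the sup norm on the argument with the smallest bound. As $\min\{j,n-1-j\}\le n/2$ and $q\sqrt b=q^{1-\theta}\ge1$,
\[
B(v,u_{n-1-j},\bar\lambda_j)\le\sum_{l\ge0}q^lB(v_l,u_{n-1-j},\bar\lambda_j)\le Ch\sum_{l\ge0}q^lb^{\min\{l,n/2\}/2}\le Ch(n+1)q^{(1-\theta)n/2}.
\]
Therefore $q^n\|G_n(x')-G_n(x)\|\le Ch(n+1)^2q^{(3-\theta)n/2}$.

For a large constant $C'$, the terms of \eqref{eq:series} with $q^n<\epsilon/C'$ change by at most $\epsilon/8$ in total. The remaining terms change by $\tO(h\max\{1,\epsilon^{(3-\theta)/2}\})$. This is at most $\epsilon/8$ whenever $h\le\delta$, for some $\delta=\widetilde\Omega(\min\{\epsilon,\epsilon^{(\theta-1)/2}\})=\widetilde\Omega(\epsilon^{\nu-1})$.
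\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b) and (c)]
Each procedure below is stopped once it exceeds the stated number of calls to part (a). This number is polynomial in $1/\epsilon$ and $\log(1/\beta)$. We use fresh randomness in every call and a union bound. At a logarithmic cost, all estimates are then accurate with probability at least $1-\beta/2$, and we argue on this event.

(c) Start at $x=0$. Compute $\widehat G$ within $\epsilon/8$ of $\nabla F(x)$. If $\|\widehat G\|\le3\epsilon/4$, return $x$, which is $\epsilon$-stationary. Otherwise move to $x-\delta\widehat G/\|\widehat G\|$ and repeat, with $\delta$ from Lemma \ref{lem:holder}. Along the step, $\nabla F$ stays within $3\epsilon/8$ of $\widehat G$, so $F$ decreases by at least $3\epsilon\delta/8$. Hence there are at most $8\Delta/(3\epsilon\delta)=\tO(\epsilon^{-\nu})$ steps.

(b) We combine random search with bisection, as is done for exact oracles in \cite{CBS}. Here the search must be run at several accuracies. To \emph{test} a point $x$, estimate $F'(x)$ within $\epsilon/4$, and return $x$ if the estimate has absolute value at most $3\epsilon/4$. A test either returns an $\epsilon$-stationary point or reveals the sign of $F'(x)$. It always returns when $|F'(x)|\le\epsilon/2$.

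Test $0$. If this does not return, we may assume by symmetry that $F'(0)<0$. Let $\xi$ be uniform on $[0,8\Delta/\epsilon]$. Then $\E F'(\xi)\ge-\epsilon/8$, so $Z=\max\{F'(\xi)+\epsilon/4,0\}$ satisfies $\E Z\ge\epsilon/8$. Since $Z\le C$, the event $\{Z>0\}$ is covered by
\[
\mathcal E_0=\{0<Z\le\epsilon/2\},\qquad \mathcal E_s=\{2^{s-2}\epsilon<Z\le2^{s-1}\epsilon\}\quad(1\le s\le S),
\]
with $S=O(\log(1/\epsilon))$. Hence $\Pr(\mathcal E_s)\ge2^{-s}/(4(S+1))$ for at least one $s$.

For each $s$, draw $\lceil4(S+1)2^s\ln(2/\beta)\rceil$ independent copies of $\xi$. With probability at least $1-\beta/2$, some point drawn for some index $s$ lies in $\mathcal E_s$. Test the points drawn for $s=0$. On $\mathcal E_0$ we have $|F'(\xi)|\le\epsilon/4$, so such a point is returned. For $s\ge1$, estimate $F'$ within $\min\{2^{s-4}\epsilon,1/2\}$, and accept the point if the estimate exceeds $2^{s-4}\epsilon$. Every accepted point has $F'>0$. A point in $\mathcal E_s$ has $F'(\xi)>2^{s-3}\epsilon$ and is accepted. The search costs
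\[
\sum_{s=0}^S\tO\big(2^s(2^s\epsilon)^{-\gamma}\big)=\tO(\epsilon^{-\gamma})
\]
queries.

Unless we have already returned, we now have an interval of length at most $8\Delta/\epsilon$ at whose ends $F'$ has opposite signs. Bisect it by testing midpoints. The current interval always contains a zero of $F'$. By Lemma \ref{lem:holder}, the test returns once the length is at most $\delta$, which takes $O(\log(1/\epsilon))$ tests.
\end{proof}

\section{Auxiliary Lemmas}
\subsection{Auxiliary Lemmas for Sections 4 and 5}

\begin{lemma}\label{lem:amp}
Let $\Pi$ be a product of $j$ values of $A$ at arbitrary points, or the transpose of such a product. Then $|\Pi v|_2\le|v|_2$ and $|\Pi v|_\infty\le\sqrt{C_0}\,b^{j/2}|v|_\infty$.
\end{lemma}
\begin{proof}
The first bound holds because $\|\Pi\|\le1$. The block $(\Pi v)_i$ depends only on the blocks of $v$ in a ball of radius $j$ around $i$. Setting the other blocks to zero leaves a vector of Euclidean norm at most $\sqrt{C_0b^j}\,|v|_\infty$.
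\end{proof}

\begin{lemma}\label{lem:tri}
Let $B(v,u,\lambda)=\frac1k\sum_i\|v_{N(i)}\|\,\|u_{N(i)}\|\,\|\lambda_i\|$. Then
\[
B(v,u,\lambda)\le C\min\big\{|v|_\infty|u|_2|\lambda|_2,\;|v|_2|u|_\infty|\lambda|_2,\;|v|_2|u|_2|\lambda|_\infty\big\}.
\]
\end{lemma}
\begin{proof}
The degrees are bounded, so $\|v_{N(i)}\|\le C|v|_\infty$ and $\frac1k\sum_i\|v_{N(i)}\|^2\le C|v|_2^2$. Bound one factor uniformly and apply Cauchy--Schwarz to the other two.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $z=(x,\y^*(x))$, and let $z_j=(x',\y_j)$ for $0\le j\le n$, where $x'$ and the profiles $\y_j$ are arbitrary. Define
\[
\bar\lambda_0=c(z_0),\qquad\bar\lambda_{j+1}=A(z_j)^\top\bar\lambda_j,\qquad\bar G=\tfrac1kK(z_n)^\top\bar\lambda_n+\mathbf 1_{n=0}\nabla_xf(z_0).
\]
For a unit vector $e\in\R^m$ let $u_s=A(z)^sK(z)e$. Then $|u_0|_\infty\le C$, $|\bar\lambda_0|_\infty\le C$, and, with $\y^*=\y^*(x)$,
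\[
|\langle e,\bar G-G_n(x)\rangle|\le C\Big((n+1)\|x'-x\|+|\y_0-\y^*|_2+|\y_n-\y^*|_2+\sum_{j=0}^{n-1}B(\y_j-\y^*,u_{n-1-j},\bar\lambda_j)\Big).
\]
\end{lemma}
\begin{proof}
The first two bounds follow from $\|K_i\|\le C_0$ and Assumption \ref{ass:lip}. Hence $|u_s|_2\le C$ and $|\bar\lambda_j|_2\le C$ for all $s$ and $j$. Replacing one factor at a time gives
\begin{align*}
\langle e,\bar G-G_n(x)\rangle={}&\big((K(z_n)-K(z))e,\;\bar\lambda_n\big)+\sum_{j=0}^{n-1}\big((A(z_j)-A(z))u_{n-1-j},\;\bar\lambda_j\big)\\
&+\big(u_n,\;c(z_0)-c(z)\big)+\mathbf 1_{n=0}\langle e,\nabla_xf(z_0)-\nabla_xf(z)\rangle .
\end{align*}
Between $z$ and $z_j$, each of $A_i$, $K_i$ and $\nabla f_i$ changes by at most $C(\|x'-x\|+\|(\y_j-\y^*)_{N(i)}\|)$. The row $A_i$ reads only the blocks in $N(i)$, so the $j$-th summand is at most $C\|x'-x\|+CB(\y_j-\y^*,u_{n-1-j},\bar\lambda_j)$ in absolute value. Cauchy--Schwarz bounds the other three terms.
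\end{proof}

\subsection{Auxiliary Lemma for Section 6}

\begin{lemma}\label{lem:poll}
For small $\epsilon$ and $k\ge800\epsilon^{-2}$, both tasks of Theorem \ref{thm:lower} require consulting $\Omega(\epsilon^{-2})$ followers, even if the network has no arcs.
\end{lemma}
\begin{proof}
Draw $\sigma\in\{0,1\}$ uniformly. Given $\sigma$, draw independent vectors $\xi_i\in\{\pm1\}^2$ with independent coordinates and mean $(4\epsilon,0)$ if $\sigma=0$, or $(0,4\epsilon)$ if $\sigma=1$. Let $g_i=\frac12y_i^2$ and $f_i=\langle\xi_i,(\cos x,-\sin x)\rangle$.

By Chebyshev's inequality, $\avg\xi$ is within $\epsilon/2$ of its mean with probability at least $1-8/(k\epsilon^2)\ge0.99$. On this event $F(0)-\inf F\le9\epsilon$, so all assumptions hold, and
\[
|F'(x)+4\epsilon\sin(x+\sigma\pi/2)|\le\epsilon/2\qquad\text{for all }x .
\]
Since $3\epsilon/2<2\epsilon<4\epsilon/\sqrt2$, a correct answer to either task then determines $\sigma$. A successful algorithm thus guesses $\sigma$ with probability at least $0.99\cdot\frac23=0.66$.

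Each newly consulted follower reveals a fresh vector $\xi_i$, whose two possible laws have Kullback--Leibler divergence $O(\epsilon^2)$. By the chain rule and Pinsker's inequality, an algorithm that consults $n$ followers guesses $\sigma$ with probability at most $\frac12+O(\epsilon\sqrt n)$. Hence $n=\Omega(\epsilon^{-2})$.
\end{proof}

\end{document}
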